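# On the Time Needed by Weighted-Sum Greedy Search to Find the Pareto Front of Random Linear Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Legriel, Cotton and Maler search for Pareto points by restarting a noisy greedy walk on weighted sums and filtering everything it visits. We determine how long this takes to produce the exact front of a fixed number $d\ge2$ of linear criteria on $\{0,1\}^n$, with independent coefficients uniform in $[-1,1]$. Runs start at uniformly random points and use weights that create no ties. With high probability the time is $\exp(\Theta(\log^2n))$ without noise, $\exp(\Theta(\log^{3/2}n))$ for fixed noise strictly between $0$ and $1/2$, $n^{(1/2+o(1))\log^*n}$ for noise $1/2$, and $\exp(\Theta(n))$ for fixed noise above $1/2$. Their universal strategy attains these bounds. The lower bounds hold however the weight and length of each run are chosen before it starts, even with knowledge of the instance. The third also holds when the noise is chosen anew for each run. Thus no such tuning makes the algorithm polynomial, whereas a heat-bath move rule at a suitable temperature does.

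**Keywords:** multi-criteria optimization, local search, restart, weighted sum, non-supported solutions, average-case analysis

## 1 Introduction

The trade-offs of a problem with several cost functions are described by its Pareto front. A convenient way to explore the front is to hand weighted sums of the costs to a single-criterion optimizer. However, some Pareto points, called *non-supported*, minimize no weighted sum.

Legriel, Cotton and Maler [LCM11] answer this objection by observing that a local search may pass through such points, and that a Pareto filter will then retain them. Their algorithm combines a noisy greedy walk with a universal strategy $\mathcal L^r$ for choosing weights and run lengths. It recovers almost the whole front of small benchmarks. Their analysis compares $\mathcal L^r$ with constant strategies. It does not say how long the non-supported points take to appear, or how much a better strategy could gain.

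We answer both questions for random linear criteria on $n$ bits, where each weighted sum has a single local optimum. Runs start at uniformly random points and use weights without ties. The time to find the whole front depends on the probability $p$ of a random move as follows.

| Noise | Number of steps |
|---|---|
| $p=0$ | $\exp(\Theta(\log^2 n))$ |
| fixed $0<p<1/2$ | $\exp(\Theta(\log^{3/2}n))$ |
| $p=1/2$ | $n^{(1/2+o(1))\log^* n}$ |
| fixed $1/2<p\le1$ | $\exp(\Theta(n))$ |

Table 1: Time to find the front, with high probability, for a fixed number $d\ge2$ of criteria.

Each entry is an upper bound for $\mathcal L^r$ and a lower bound for every strategy that fixes the parameters of a run before starting it. The third entry is a lower bound for all noise levels at once. At the best noise level, therefore, $\mathcal L^r$ has an asymptotically optimal exponent, and this exponent is unbounded but grows only like the iterated logarithm. For fixed $0<p<1/2$ we also show that superpolynomially many restarts are needed to reach the second entry. Finally, changing the move rule gives polynomial time.

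Section 2 fixes the model and reviews earlier work. Section 3 estimates the probability that one run visits a prescribed point. Section 4 locates the Pareto points and derives the main theorem. Section 5 concludes, and the appendix contains one deferred proof.

## 2 Background

Throughout, $d\ge2$ is fixed and $n$ is large. We write $\ell=\ln n$ and $s=\log^*n$, the number of applications of $\ln$ needed to bring $n$ to at most $1$. Positive constants $c,C$ may change from line to line. They depend only on $d$, and on $p$ when $p$ is said to be fixed. "With high probability" (w.h.p.) means with probability $1-o(1)$.

### 2.1 SLS Optimization

The decision space is $\{0,1\}^n$, and neighbors differ in one bit. The stochastic local search (SLS) we study is Algorithm 1 of [LCM11].

**Definition 1 (Greedy Randomized Search)** *A run with noise $p$ starts at a uniformly random point. With probability $p$, a step is a* noise step*, which flips a uniformly random bit. Otherwise it is a* greedy step*, which moves to the neighbor of least cost.*

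### 2.2 Multicriteria Optimization

**Definition 2 (Random Linear Problem)** *Let $a_1,\dots,a_n$ be independent and uniform in $[-1,1]^d$. The cost vector, to be minimized, is $f(x)=\sum_i x_ia_i$.*

A point $y$ dominates $x$ if $f(y)\le f(x)$ in every coordinate and $f(y)\neq f(x)$. Undominated points are *Pareto points*. Almost surely all points have different costs, so finding the front means visiting every Pareto point.

Let $\Lambda$ be the set of positive vectors in $\mathbb R^d$ with sum $1$, and let $f_\lambda=\lambda\cdot f$.

**Definition 3 (Slack and Rank)** *The* slack *of bit $i$ is $g_i(\lambda)=|\lambda\cdot a_i|$. The weight $\lambda$ is* generic *if the slacks are distinct and nonzero. In that case we* rank *the bits from $1$ to $n$ by increasing slack. A bit of $x$ is* wrong *if it differs from the minimizer of $f_\lambda$, and* right *otherwise. The set of ranks of the wrong bits is $W_\lambda(x)$.*

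The gap $\gamma_\lambda(x)=f_\lambda(x)-\min f_\lambda$ is the total slack of the wrong bits. We consider only generic weights. This excludes a null set, and a weight chosen independently of the instance is almost surely generic.

**Definition 4 (Strategy)** *A strategy performs a sequence of runs. Before run $i$ it chooses a length $t(i)\ge1$, a generic weight $\lambda(i)$ and a noise $p(i)$. The choice may be random and may depend on the instance and on all earlier runs. Time is the total number of steps.*

Strategy $\mathcal L^r$ uses one noise level, independent uniform weights, and the lengths $1,1,2,1,1,2,4,\dots$ of [LSZ93]. The prefix ending with the first $2^J$ lasts $(J+1)2^J$ steps and contains $2^{J-j}$ runs of length $2^j$ for each $j\le J$.

### 2.3 Related Work

Mixing greedy and random moves goes back to [SKC93]. The closest work on the question treated here is the reachability argument in Section 2.2 of [LCM11], which gives no time bound. Zheng [Zhe24] proves that weighted sums miss part of the front of a benchmark function. That result counts one optimum per weight and explicitly leaves aside the points visited on the way. We know of no earlier bounds of the kind in Table 1.

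Random linear problems have polynomially many Pareto points in expectation [BV04, MO11], so output size does not explain our lower bounds. The scale $\ell^2/n$ is familiar from integrality gaps of random integer programs [Lue82, GM84, DF89, BDHT21]. Proposition 8 adapts the rounding method of Dyer and Frieze [DF89] so that it holds for all weights at once, using Lueker's subset-sum argument [Lue98]. Counting the solutions of small total slack, as we do in Proposition 9, is also the basis of the branch-and-bound analyses in [DDM21, BDHT21].

The walk of Section 3 resembles a priority queue. A transition at equal arrival and service rates, with heavy-tailed waiting times at the transition, is known for such models [GL06, GMS11]. What we need in addition is the probability of one exact configuration, and this is where $\log^*n$ arises. Proposition 2 is a deferred-decisions argument in the spirit of the analysis of LeadingOnes in [DJW02].

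## 3 Single Criterion Runs

### 3.1 The Rank Chain

Flipping a wrong bit lowers $f_\lambda$ by its slack, and flipping a right bit raises it by its slack. The set of wrong ranks is therefore a Markov chain $W_0,W_1,\dots$ whose law depends on neither the instance nor $\lambda$. It starts uniformly. A noise step toggles a uniform rank. A greedy step deletes the largest wrong rank, or inserts rank $1$ if there is none.

Let $W(t)$ be this chain with steps taken at the times of a rate-one Poisson process. Each rank is then toggled by noise at rate $p/n$, and greedy steps occur independently at rate $1-p$. For $S\subseteq[1..n]$ put
$$\omega_p(S)=\sup_{t\ge0}P(W(t)=S).$$

**Proposition 1 (Visits)** *A run of $t\ge1$ steps visits $S$ with probability at most*
$$2\int_0^{8t}P(W(u)=S)\,du\le16\,t\,\omega_p(S).$$

**Proof 1** Let $N$ be the Poisson process. Its expected time at level $k$ during $[0,8t]$ is $P(N(8t)>k)$. For $k\le t$ this is at least $1/2$, by Chebyshev's inequality. Hence the integral is at least $\frac12\sum_{k\le t}P(W_k=S)$. ∎

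**Definition 5 (Age)** *A greedy step* inspects *rank $j\ge2$ if no higher rank is wrong just before the step. The* age *$\tau_j$ at time $t$ is the time since the last inspection of $j$, or $\infty$ if there was none. Put $\theta_j=\frac12(1-e^{-2p\tau_j/n})$, with $\theta_j=\frac12$ when $\tau_j=\infty$.*

Just after an inspection of $j$, all ranks $\ge j$ are right. An inspection of $j$ also inspects all higher ranks, so $\frac12\ge\theta_2\ge\dots\ge\theta_n$.

Say that $S$ has *profile* $(R,k)$, where $R\ge2$ and $k\ge1$, if it contains at least $k$ ranks $\ge R$.

**Proposition 2 (Independence)** *Let $\mathcal F_t$ record the times of the greedy steps up to $t$ and the rank $\ge2$, if any, corrected by each. Given $\mathcal F_t$, the ranks $j\ge2$ are wrong independently with probabilities $\theta_j$. Consequently $\omega_p(S)\le2^{1-|S|}$, and if $S$ has profile $(R,k)$ then*
$$P(W(t)=S\mid\mathcal F_t)\le\min\{\theta_R^{\,k},\ (1-\theta_R)^{R-1}\}.\tag{1}$$

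**Proof 2** Condition on the greedy times and use induction over them. The initial law is a product law, and independent toggles preserve this property. The outcome of a greedy step reveals only the inspected ranks. These are all right afterwards, and the law of the other ranks $\ge2$ is unchanged. A rank that was right $\tau$ time units ago and has only been toggled since is wrong with probability $\frac12(1-e^{-2p\tau/n})$. A rank never inspected stays uniform. This proves independence.

Each wrong rank $j\ge2$ contributes a factor at most $1/2$ to the conditional probability of $S$, and at most $\theta_R$ if $j\ge R$. Each rank $2\le j\le R$, wrong or right, contributes at most $1-\theta_j\le1-\theta_R$. ∎

### 3.2 Lower Bounds

Let $Z(u)$ denote the number of noise steps minus the number of greedy steps in the first $u$ time units after a given instant.

**Proposition 3 (Noise Other than 1/2)**

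1. *If $S$ has profile $(R,k)$, then $\omega_0(S)\le2^{1-R}$.*
2. *If $S$ has profile $(R,k)$ and $0<p<1/2$ is fixed, then*
$$P(W(t)=S)\le2^{1-R}\min\{1,e^{Cn-ct}\}+(\ell^2/n)^k+Ce^{-c\ell^2}.$$
3. *If $p=\frac12+\eta$ with $0<\eta\le\frac12$, then $\omega_p(S)\le4\eta^{-2}e^{-\eta^2n/4}$ for every $S$.*

**Proof 3** (1) Here $\theta_R\in\{0,\frac12\}$, and we apply (1).

(2) For $z=\sqrt{(1-p)/p}>1$ we have $\mathbb E z^{Z(u)}=e^{-\kappa u}$, where $\kappa=1-2\sqrt{p(1-p)}>0$. A greedy step that does not inspect $R$ corrects a higher rank. So $\tau_R=\infty$ implies $Z(t)\ge-n$, which has probability at most $z^ne^{-\kappa t}$. In this case (1) gives the factor $2^{1-R}$.

If the last inspection of $R$ was at time $t-u$, then $Z(u)\ge0$ when counted from that instant. Summing over greedy steps, whose rate is at most one, gives
$$P(\ell^2<\tau_R<\infty)\le\int_{\ell^2}^\infty e^{-\kappa u}\,du.$$
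In the remaining case $\theta_R\le\ell^2/n$, and (1) applies again.

(3) Put $Y_k=|W_k|$, $m=\eta n/2$ and $z=1-\eta$. When $Y_k\le m$, the next step increases it with probability at least $p(1-\eta/2)\ge(1+\eta)/2$. Therefore
$$\mathbb Ez^{Y_{k+1}}\le(1-\eta^2/2)\,\mathbb Ez^{Y_k}+2z^m.$$
Initially $\mathbb Ez^{Y_0}=(1-\eta/2)^n\le z^m$, so $\mathbb Ez^{Y_k}\le4\eta^{-2}z^m$ for all $k$. Markov's inequality gives $P(Y_k\le m/2)\le4\eta^{-2}e^{-\eta^2n/4}$, which settles the case $|S|\le m/2$. For larger $S$ use $\omega_p(S)\le2^{1-|S|}$. ∎

Near $p=1/2$ the low ranks can escape inspection for long periods. We defeat this with a set that needs very different ages at many different ranks.

**Definition 6 (Tower)** *Let $A_1=s^4$ and $A_{i+1}=\exp(A_i^2)$. Let $\nu$ be the largest index with $A_{\nu+1}\le\ell^{1/4}$. The* tower *is the list of profiles*
$$R_i=\lceil A_i\ell\rceil,\qquad k_i=\lceil\ell/(s^2A_i)\rceil,\qquad1\le i\le\nu.$$

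Since $A_{i+1}\ge e^{A_i}$, we have $\nu\le s$. The numbers $D_i=3A_i^2$ satisfy $D_{i+1}\le e^{D_i}$ and $D_{\nu+2}>\ln\ell$, so $s-2\le\nu+1+\log^*(3s^8)$. Also $R_i\le\ell^{5/4}$ and $k_iR_i\le2\ell^2/s^2+\ell^{5/4}$. Thus
$$\nu=(1-o(1))s,\qquad\sum_ik_iR_i=o(\ell^2).\tag{2}$$

**Proposition 4 (Arbitrary Noise)** *If $S$ has all the profiles of the tower, then $\omega_p(S)\le n^{-(1/2-o(1))s}$, uniformly in $p\in[0,1]$.*

**Proof 4** Proposition 3 gives $\omega_p(S)\le n^{-s}$ when $p=0$ or $p\ge\frac12+\ell/\sqrt n$. Assume that $0<p<\frac12+\ell/\sqrt n$ and fix $t$.

*The ages must be separated.* Put $\alpha_i=A_{i+1}^{-1/2}$ for $0\le i\le\nu$. Let $G\in\mathcal F_t$ be the event that
$$\alpha_i\le\theta_{R_i}\le\alpha_{i-1}/4\qquad\text{for all }1\le i\le\nu.$$
If a left inequality fails, (1) bounds the conditional probability of $S$ by $\alpha_i^{k_i}\le e^{-\ell A_i/(2s^2)}\le n^{-s^2/2}$. If a right inequality fails, it bounds it by $e^{-(R_i-1)/(4\sqrt{A_i})}\le n^{-s^2/8}$. It remains to bound $P(G)$.

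When $\theta_j\le1/4$ we have $p\tau_j/(2n)\le\theta_j\le p\tau_j/n$. Hence $G$ implies $\alpha_i\le p\tau_{R_i}/n\le\alpha_{i-1}/2$. Writing $t_i=t-\tau_{R_i}$ and $t_{\nu+1}=t$, we obtain
$$t-t_1\le\frac n{2p},\qquad t_{i+1}-t_i\ge\frac{\alpha_\nu n}{2p}\quad(1\le i\le\nu).\tag{3}$$

*Separated ages require long pauses.* Put $H=R_\nu$, and call the interval between consecutive inspections of $H$ a *pause*. The ranks above $H$ evolve autonomously and are all right at the start of a pause. By the strong Markov property, the pauses following any inspection of $H$ have independent, identically distributed lengths, independent of the past.

The times $t_1,\dots,t_\nu$ are inspections of $H$. An inspection of $H$ during $(t_1,t]$ does not inspect $R_1$. It therefore corrects a rank in $(R_1,H]$ that was toggled after $t_1$, and different inspections account for different toggles.

The number of toggles of ranks $\le H$ during $[t-n/(2p),t]\cap[0,t]$ is Poisson with mean at most $H/2$. It is below $2H$ except with probability at most $e^{H/2}4^{-H}\le n^{-s}$. Outside this exception, at most $2H$ pauses start in $[t_1,t)$. By (3), each interval $[t_i,t_{i+1})$ then contains the start of a pause of length at least
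$$L=\frac{\alpha_\nu n}{4pH}.$$
Let $q$ be the probability that a pause has length at least $L$. The expected number of candidates for $t_1$ is at most $n/(2p)$. For each of them, $\nu$ of the next $2H$ pauses must be this long. Thus
$$P(G)\le n^{-s}+\frac n{2p}(2Hq)^\nu.\tag{4}$$

*Long pauses are rare.* Inside a pause, every greedy step corrects a rank toggled since the pause began. Hence $q\le q'=P(\min_{u\le L}Z(u)\ge0)$.

Suppose first that $p\ge1/2$. The running maximum of $Z$ increases at rate $p$ whenever $Z$ equals it. By time reversal, this equality holds at time $u\le L$ with probability $P(\min_{v\le u}Z(v)\ge0)\ge q'$. Applying Doob's inequality to $Z(u)-(2p-1)u$, we get
$$pLq'\le\mathbb E\max_{u\le L}Z(u)\le(2p-1)L+2\sqrt L.$$
Since $q'$ is nondecreasing in $p$, it follows for every $p$ under consideration that
$$q\le4\max\{p-\tfrac12,0\}+4/\sqrt L.$$
With $H\le\ell^{5/4}$ and $\alpha_\nu\ge\ell^{-1/8}$, this gives $2Hq\le\ell^3\sqrt{p/n}$. As $\nu\ge2$, the last term of (4) is at most $n^{1-\nu/2}\ell^{3\nu}$. Now apply (2). ∎

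### 3.3 Upper Bounds

**Definition 7 (Light Sets)** *For a constant $K\ge2$, a set $S$ is* $K$-light *if its elements larger than $K\ell$ sum to at most $K\ell^2$.*

A greedy descent corrects the low ranks last. A restart therefore supplies a random pattern on these ranks at no extra cost.

**Proposition 5 (Descent)** *Let $p\le1/2$ and $S\subseteq[1..R]$. A run reaches $S$ within $\lceil2n\ell\rceil$ steps with probability at least $2^{-R-1}$.*

**Proof 5** Let $Y$ count the wrong ranks above $R$, and let $\sigma$ be the first step at which $Y=0$. While $Y>0$, its expected change is at most $2p-1-2pY/n\le-Y/n$. Hence $P(\sigma>\lceil2n\ell\rceil)\le ne^{-2\ell}\le1/2$.

Condition on the initial ranks above $R$ and on the random choices made by all steps. These determine $\sigma$. Until then, the ranks $\le R$ undergo only a determined sequence of toggles. They are therefore still uniform at step $\sigma$. ∎

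**Proposition 6 (Excursion)** *Let $p=1/2$, $\ell\le R\le\sqrt n$, and let $1\le M\le n/16$ be an integer. Let $S,J\subseteq[1..R]$ with $|J|=k$. From state $S$, the chain reaches $S\triangle J$ within $4M+k$ steps with probability at least*
$$\frac1{46\sqrt n}\,e^{-12RM/n}\Big(\frac M{2n}\Big)^k.$$

**Proof 6** Define $Y$ as in Proof 5. For $M\le m\le2M$, consider the paths of $2m$ steps $\pm1$ that start and end at $0$ and are positive in between. Their number is the Catalan number $\frac1m\binom{2m-2}{m-1}\ge4^m/(8m^{3/2})$. By the maximal form of Hoeffding's inequality, at most $4^me^{-n\ell/(4m)}\le4^mn^{-2}$ of them exceed height $\sqrt{n\ell}$. At least $4^m/(16m^{3/2})$ remain.

Match each step $y\to y+1$ of a remaining path with a step $y+1\to y$. The product of their probabilities for $Y$ is
$$\frac{n-R-y}{2n}\cdot\frac{n+y+1}{2n}\ge\frac14\Big(1-\frac Rn-\frac{y(R+y)}{n^2}\Big)\ge\frac14\Big(1-\frac{3R}n\Big).$$
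So the path has probability at least $4^{-m}e^{-6Rm/n}$.

Insert one noise toggle of each rank of $J$ into any of the $2m-1$ interior positions of the path. Toggles in the same position are taken in increasing order. There are $(2m-1)^k\ge M^k$ choices, and each toggle has probability $1/(2n)$. The resulting events are disjoint, also for different paths and different $m$. Greedy steps occur only when $Y>0$, so every such sequence ends at $S\triangle J$. Summing over $m$ and using $16\cdot2^{3/2}<46$ gives the bound. ∎

**Proposition 7 (Reaching Light Sets)** *Fix $K$. A run of at least $3n\ell$ steps visits any given $K$-light set with probability at least*

1. *$\exp(-O(\ell^2))$ if $p=0$;*
2. *$\exp(-O(\ell^{3/2}))$ if $0<p<1/2$ is fixed;*
3. *$n^{-s/2-O(\ln s)}$ if $p=1/2$.*

**Proof 7** Let $S$ be $K$-light. (1) Use Proposition 5 with $R=\lceil K\ell^2\rceil$.

(2) Use Proposition 5 with $R=\lceil\ell^{3/2}\rceil$ to reach $S\cap[1..R]$. At most $K\sqrt\ell$ elements of $S$ remain. Consecutive noise steps insert them with probability at least $(p/n)^{K\sqrt\ell}$.

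(3) Let $B_0=K$ and $B_i=\min\{e^{B_{i-1}},K\ell\}$. Stop at the first $b$ with $B_b=K\ell$, so that $b\le s$. Put
$$Q_i=\lfloor B_i\ell\rfloor,\qquad J_i=S\cap(Q_{i-1},Q_i],\qquad M_i=\lceil n/(sB_i)\rceil.$$
Lightness gives $S\subseteq[1..Q_b]$, $\sum_i|J_i|B_{i-1}\le K\ell$ and $\sum_i|J_i|\le\ell$.

First reach $S\cap[1..Q_0]$, which has probability $n^{-O(1)}$ by Proposition 5. Then, for $i=1,\dots,b$, insert $J_i$ by Proposition 6 with $R=Q_i$ and $M=M_i$. The total length is at most $3n\ell$. We have $\sum_iQ_iM_i/n\le2\ell$, and
$$\sum_i|J_i|\ln\frac{2n}{M_i}\le\sum_i|J_i|\big(\ln(2s)+B_{i-1}\big)\le\ell\,(\ln(2s)+K).$$
By the strong Markov property, the overall probability is at least $(46\sqrt n)^{-s}n^{-O(\ln s)}$. ∎

## 4 Multicriteria Strategies

### 4.1 Location of the Pareto Points

To use Section 3, we need to know that every Pareto point is light for enough weights, and that some Pareto point has the difficult profiles for all weights.

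**Proposition 8 (All Pareto Points Are Light)** *There are constants $C,K$ for which the following hold w.h.p.*

1. *For all $\lambda$ in the closure $\bar\Lambda$ and all $y\ge0$, at most $C(ny+\ell)$ bits have slack at most $y$.*
2. *For every Pareto point $x$, the generic weights for which $\gamma_\lambda(x)\le C\ell^2/n$ and $W_\lambda(x)$ is $K$-light form a fraction at least $(2n^2)^{1-d}$ of $\Lambda$.*

The proof is in the appendix.

**Proposition 9 (A Hard Pareto Point)** *There is a constant $c_0>0$ with the following property. Take any list of profiles $(R_i,k_i)$, chosen independently of the instance, with $R_i\ge\ell$ and $\sum_ik_iR_i\le c_0\ell^2$. W.h.p. there is a Pareto point $\hat x$ such that, for every generic $\lambda$, the set $W_\lambda(\hat x)$ has all these profiles.*

**Proof 9** Let $\lambda_0=(1/d,\dots,1/d)$, let $u_j=\lambda_0\cdot a_j$, and let $x^0$ minimize $f_{\lambda_0}$. We take $c_0\le1$, so that $\sum_ik_i\le\ell$.

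*Construction.* For $y>0$ and a nonconstant sign vector $\sigma\in\{\pm1\}^d$, let $E_\sigma(y)$ be the set of bits $j$ with
$$0<u_j<\frac y{8d},\qquad\sigma^ha_j^h\le-\frac1{2d}\quad\text{for all }h\in[1..d].$$
Suppose $\sigma$ has $b$ plus signs. Consider the point with coordinates $-(d-b)/d$ at these positions and $b/d$ elsewhere. It is interior to the cube, satisfies the last $d$ inequalities strictly, and has coordinate sum zero. Hence there is $c_1>0$ such that, for all small $y$,
$$P(j\in E_\sigma(y))\ge c_1y,\qquad P(y\le|u_j|\le2y)\ge c_1y.$$
Put $y_i=8R_i/(c_1n)$, which is $o(1)$. By Chernoff bounds, w.h.p. every $E_\sigma(y_i)$ and every set $\{j:y_i\le|u_j|\le2y_i\}$ has at least $4R_i$ elements. Each of these at most $2^d\ell$ requirements fails with probability at most $e^{-R_i}\le1/n$.

Let $V_i$ consist of the first $k_i$ indices of the latter set. Put $V=\bigcup_iV_i$, and obtain $\hat x$ by flipping $V$ in $x^0$. The point $\hat x$ depends only on the $u_j$, and
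$$\sum_{j\in V}|u_j|\le\Gamma:=\frac{16c_0\ell^2}{c_1n}.$$

*The point is undominated.* Suppose that flipping $V'\ne V$ in $x^0$ gives a point $x'$ dominating $\hat x$. Then $\sum_{j\in V'}|u_j|\le\Gamma$. The vector $f(\hat x)-f(x')$ is nonnegative with coordinate sum at most $d\Gamma$, so its first coordinate lies in $[0,d\Gamma]$.

Condition on all the $u_j$, which leaves the $a_j$ independent, and choose $j\in V\triangle V'$. Since $|u_j|\le\Gamma=o(1)$, the conditional density of $a_j^1$ is bounded by a constant. Indeed, the joint density of $(a_j^1,u_j)$ is bounded, and the density of $u_j$ is bounded below near zero. Each candidate $V'$ therefore dominates with conditional probability at most $C\Gamma$.

For any $\beta>0$, the number of candidates is at most $e^{\beta\Gamma}\prod_j(1+e^{-\beta|u_j|})$. The density of $|u_j|$ is at most $d$, so this has expectation at most $e^{\beta\Gamma+nd/\beta}$. Take $\beta=4dn/\ell$ and $c_0\le c_1/(256d)$. The expectation is then at most $\sqrt n$, and $\hat x$ is dominated with probability at most $C\Gamma\sqrt n=o(1)$.

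*The profiles hold for every weight.* Fix $i$ and a generic $\lambda$.

If $\|\lambda-\lambda_0\|_1\le y_i/4$, the bits of $V_i$ are still wrong and have slack at least $3y_i/4$. The bits of any $E_\sigma(y_i)$ have slack below $y_i/2$. So all $k_i$ bits of $V_i$ have rank above $R_i$.

Otherwise, let $\sigma$ be the sign vector of $\lambda-\lambda_0$, with zeros counted as positive. It is nonconstant. For $j\in E_\sigma(y_i)$,
$$\lambda\cdot a_j\le u_j-\frac{\|\lambda-\lambda_0\|_1}{2d}<0<u_j.$$
Every such bit outside $V$ is thus wrong in $\hat x$. There are at least $4R_i-\ell\ge R_i+k_i$ of them, so at least $k_i$ have rank above $R_i$. ∎

### 4.2 Optimal Time to Find the Front

**Theorem 1 (Time to Find the Front)** *Fix $d\ge2$. W.h.p. a random linear problem has a Pareto point $\hat x$ such that the following hold for each row of Table 1.*

1. *With the noise of that row, $\mathcal L^r$ visits all Pareto points within a time of the stated form, with probability $1-o(1)$.*
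2. *There is a time of the stated form within which every strategy of Definition 4 using that noise visits $\hat x$ with probability $o(1)$.*

*Moreover, the lower bound $n^{(1/2-o(1))\log^*n}$ holds for all strategies of Definition 4, with arbitrary noise levels $p(i)\in[0,1]$.*

**Proof** *Upper bounds.* Let $\pi$ be the bound of Proposition 7. For $p>1/2$ let $\pi=2^{-n}$, the probability of starting at a given point. Choose $j$ with $3n\ell\le2^j<6n\ell$.

By Proposition 8, each run of $\mathcal L^r$ of length $2^j$ visits a given Pareto point with probability at least $\pi'=(2n^2)^{1-d}\pi$, independently of the other runs. Take the least $J$ with $2^{J-j}\ge2n/\pi'$. After $(J+1)2^J$ steps, the probability of having missed some Pareto point is at most $2^ne^{-2n}$. This time is at most $n^{O(1)}/\pi$, which has the stated form.

*Lower bounds.* Apply Proposition 9 to the tower together with the profiles
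$$(\lceil c_0\ell^2/8\rceil,\,1),\qquad(\lceil c_0\ell^{3/2}/8\rceil,\,\lceil\sqrt\ell\,\rceil).$$
By (2), the products $kR$ sum to $(\frac14+o(1))c_0\ell^2$, so the proposition applies.

Let $\omega$ be the supremum of $\omega_p(W_\lambda(\hat x))$ over all generic weights and all permitted noise levels. Proposition 3 bounds $\omega$ by $e^{-\Omega(\ell^2)}$, $e^{-\Omega(\ell^{3/2})}$ and $e^{-\Omega(n)}$ in the first, second and fourth rows. Proposition 4 bounds it by $n^{-(1/2-o(1))s}$ with no restriction on the noise.

Truncate the strategy at time $T$. The truncated length of each run is determined before that run starts. Applying Proposition 1 conditionally on the past and summing over runs, we find that $\hat x$ is visited with probability at most $16T\omega$. Take $T=\lfloor1/(n\omega)\rfloor$. ∎

The lower bounds remain true if the filter also receives all neighbors of each visited point. To see this, replace every $k$ by $k+1$ in the list above, which at most doubles $\sum kR$. All $n$ neighbors of $\hat x$ then have the original profiles, and a union bound costs only a factor $n+1$.

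### 4.3 Restarts and the Move Rule

For fixed noise between $0$ and $1/2$, the exponent $3/2$ depends on restarting often.

**Corollary 1 (Restarts Are Needed)** *Fix $0<p<1/2$ and $b>0$. W.h.p. over the instance, a strategy with noise $p$ and at most $n^b$ runs visits $\hat x$ within $\exp(\ell^2/(3s^6))$ steps with probability $o(1)$.*

**Proof** Use the first profile of the tower, for which $R_1\ge s^4\ell$ and $k_1\ge\ell/s^6$. Insert Proposition 3(2) into the integral of Proposition 1. A run of length $t$ visits $\hat x$ with probability at most
$$Cn2^{-R_1}+Ct\,e^{-\ell^2/(2s^6)}.$$
Summing over the runs proves the claim. ∎

The obstacle to polynomial time lies in the move rule. Consider instead the *heat-bath rule*. It picks a uniform bit and flips it with probability $1/(1+e^{\beta\Delta})$, where $\Delta$ is the increase in $f_\lambda$ that the flip would cause.

**Corollary 2 (Heat-Bath Moves)** *With the heat-bath rule and $\beta=n/\ell$, strategy $\mathcal L^r$ finds the whole front of a random linear problem in $n^{O(1)}$ steps w.h.p.*

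**Proof** A bit that has been picked is wrong with probability $1/(1+e^{\beta g_i})$, independently of the others. Within $3n\ell$ steps all bits are picked with probability at least $1/2$. Given this, the current point equals $x$ with probability
$$e^{-\beta\gamma_\lambda(x)}\prod_i(1+e^{-\beta g_i})^{-1}.$$
By Proposition 8(1),
$$\sum_ie^{-\beta g_i}\le\int_0^\infty\beta e^{-\beta y}\,C(ny+\ell)\,dy=2C\ell.$$
For a Pareto point $x$ and the weights in Proposition 8(2), also $\beta\gamma_\lambda(x)\le C\ell$. So the upper bound argument of Theorem 1 applies with $\pi=n^{-O(1)}$. ∎

## 5 Conclusion

On random linear problems, better choices of weights and run lengths can improve the logarithm of the running time of $\mathcal L^r$ by at most a constant factor in each row of Table 1. At noise $1/2$ they can improve it only by a factor $1+o(1)$, even if the noise may be changed as well. A polynomial bound requires leaving this class of algorithms, and heat-bath moves suffice.

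These results are asymptotic, and the growth of $\log^*n$ is invisible at practical sizes. They concern the exact front of linear problems and make no prediction for the quadratic assignment benchmarks of [LCM11]. We leave open the time needed to find a fixed fraction of the front, and the power of changing weights during a run.

## Appendix

### Random Subset Sums

We include the multi-dimensional form of the argument of [Lue98] that we need.

**Proposition 10 (Subset Sums)** *Let $X_1,\dots,X_m$ be independent and uniform in $[-1,1]^D$. Let $Q=[-\frac12,\frac12]^D$ and $0<\epsilon<\frac12$. Except with probability $\epsilon^{-2D}(1-2^{-D-1})^m$, every point of $Q$ is within $2\epsilon$ of a subset sum in the maximum norm.*

**Proof 10** Put $U_0=[-\epsilon,\epsilon]^D$ and $U_k=U_{k-1}\cup((U_{k-1}+X_k)\cap Q)$. Every point of $U_k$ is within $\epsilon$ of a subset sum. Let $v_k$ be the volume of $U_k$, and let $\Phi_k=1/v_k-1$.

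Condition on $U_{k-1}$ and write $v=v_{k-1}$. For $z\in Q$, the event $z-X_k\in U_{k-1}$ has probability $2^{-D}v$. Thus $\delta=v_k-v$ has expectation $2^{-D}v(1-v)$, and $0\le\delta\le v$. It follows that
$$\mathbb E[\Phi_{k-1}-\Phi_k]=\mathbb E\frac{\delta}{v(v+\delta)}\ge\frac{\mathbb E\delta}{2v^2}=2^{-D-1}\Phi_{k-1}.$$
Hence $\mathbb E\Phi_m\le\epsilon^{-D}(1-2^{-D-1})^m$. If some point of $Q$ is farther than $2\epsilon$ from all subset sums, then $\Phi_m\ge1-v_m\ge\epsilon^D$. Markov's inequality finishes the proof. ∎

### Proof of Proposition 8

Fix a net of at most $n^{2d}$ points $\mu\in\bar\Lambda$ such that every $\lambda\in\bar\Lambda$ is within $1/n$ of one of them in the $1$-norm. For such a pair, $|\lambda\cdot a_i-\mu\cdot a_i|\le1/n$ for all $i$.

*Counting small slacks.* Some coordinate of $\mu$ is at least $1/d$, so $P(|\mu\cdot a_i|\le y)\le dy$. By a Chernoff bound, more than $6dny+C\ell$ bits have slack at most $y$ with probability at most $2^{-C\ell}$. Take a union bound over the net and over $y\in\{1/n,2/n,\dots,1\}$. Rounding $\lambda$ and $y$ then gives part 1.

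*A supply of cheap bits.* For each $\mu$, choose a coordinate $h$ with $\mu^h\ge1/d$. Let $\bar v$ denote the vector $v$ with this coordinate deleted. For a large constant $B$, call bit $i$ *cheap* for $\mu$ if
$$\|\bar a_i\|_\infty\le\frac1{2d},\qquad\frac1n<\mu\cdot a_i\le\frac{B\ell}n.$$
Given any $\bar a_i$ satisfying the first condition, the second has probability exactly $(B\ell-1)/(2n\mu^h)$. Therefore, given the set of cheap bits, their vectors $\bar a_i$ are independent and uniform in $[-\frac1{2d},\frac1{2d}]^{d-1}$.

Except with probability $n^{-cB}$, the cheap bits contain $4d^2$ disjoint groups of $m=\lfloor cB\ell\rfloor$ bits each, where $c$ does not depend on $B$. Apply Proposition 10 to each group, after rescaling, with $\epsilon=1/n$. For $B$ large, a union bound shows that w.h.p. the following holds for every $\mu$ and each of its groups: every point of $[-\frac1{4d},\frac1{4d}]^{d-1}$ is within $1/n$ of a subset sum of the group's vectors $\bar a_i$.

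*The gap of a Pareto point.* Let $x$ be a Pareto point, and extend $f$ linearly to $[0,1]^n$. Let $(\lambda,z)$ be a saddle point of the bilinear problem
$$\gamma=\min_{\lambda\in\bar\Lambda}\ \max_{z\in[0,1]^n}\lambda\cdot(f(x)-f(z)).$$
Then $z$ minimizes $f_\lambda$, we have $\gamma=\gamma_\lambda(x)$, and every coordinate of $f(x)-f(z)$ is at least $\gamma$.

Define $y^0\in\{0,1\}^n$ by $y^0_i=1$ exactly when $\lambda\cdot a_i<0$. It agrees with $z$ wherever $\lambda\cdot a_i\ne0$. Almost surely any $d$ of the $a_i$ are linearly independent, so at most $d-1$ bits have $\lambda\cdot a_i=0$. Thus $e=f(z)-f(y^0)$ satisfies $\|e\|_\infty\le d$ and $\lambda\cdot e=0$.

Take a net point $\mu$ within $1/n$ of $\lambda$. In each of its $4d^2$ groups, choose a subset whose sum approximates $\bar e/(4d^2)$. All chosen bits have $\lambda\cdot a_i>0$, so they are zero in $y^0$. Set them to one to obtain $y$. The vector $v=f(y)-f(z)$ satisfies
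$$\|\bar v\|_\infty\le\frac{4d^2}n,\qquad|\mu\cdot v|\le4d^2m\,\frac{B\ell}n+\frac dn,\qquad|v^h|\le d\,(|\mu\cdot v|+\|\bar v\|_\infty).$$
Hence $\|v\|_\infty\le C\ell^2/n$. Since $y$ does not dominate $x$, we conclude that $\gamma\le C\ell^2/n$.

*From gaps to ranks.* Put $\xi=1/(2n^2)$. The set $(1-\xi)\lambda+\xi\Lambda$ is a fraction $\xi^{d-1}$ of $\Lambda$. Each of its points $\lambda'$ is within $n^{-2}$ of $\lambda$ in the $1$-norm, so $\gamma_{\lambda'}(x)\le\gamma+1/n$.

Let $\lambda'$ be generic. By part 1, a bit of rank $j$ and slack $g$ satisfies $j\le C(ng+\ell)$. If $j>2C\ell$, this gives $j\le2Cng$. The wrong ranks above $2C\ell$ therefore sum to at most $2Cn\gamma_{\lambda'}(x)=O(\ell^2)$. This proves part 2 for a sufficiently large constant $K$. ∎
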